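# WHY IS EDGE SENSITIVITY STABLE? A TWO-RULE PROOF OF GRAPHON CUT STABILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does the derivative of a GNN's loss with respect to its edge weights change little when the graph changes little in cut norm? A recent theorem states that this derivative, with a refitted ridge readout, is Lipschitz from the cut metric to $L^1$. Its proof estimates the forward states, normalized mask, covariances, readout, adjoints, and final product in turn.

We prove the full theorem from two one-line inequalities. Call a quantity stable if it is uniformly bounded and Lipschitz into $L^1$. Stability is preserved by pointwise locally Lipschitz maps and by integration against the graphon or the constant kernel. Once the readout is written by Cramer's rule, the sensitivity is an expression in these two operations, so no stage needs an estimate of its own. The argument also allows unbounded activations. Read before integration, it gives a pointwise bound, which shows that Bernoulli sampling changes the sensitivity of every edge by only $O(\sqrt{\log n/n})$ with high probability.

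## 1 Introduction

The sensitivity field $S(u,v)$ of a graph neural network measures how much the task would gain from more communication between locations $u$ and $v$. The main theorem of Anonymous (2026), which we call the *source paper*, compares this field on two graphon–task instances:

$$\|S_{\mathcal Z}-S_{\widetilde{\mathcal Z}}\|_1\le C\,d_{\square,1}(\mathcal Z,\widetilde{\mathcal Z}).$$

The distance uses the cut norm on kernels and $L^1$ on signals. Computing $S$ involves a forward pass, a regression, a backward pass, and a product of endpoint differences. The original proof follows the error through each of them. We ask: *how much of this structure does the proof need?*

It needs only the types of operations performed. Every operation acts pointwise or integrates against a kernel. This includes the regression: its moments are integrals against the constant kernel, and its solution is a rational function of those moments with denominator bounded below. We check each type of operation once, carrying boundedness and the Lipschitz estimate together. The theorem then follows from the definition of $S$.

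The complete proof is in Appendices A.1 and A.2. It uses no result from the source paper or from graph-limit theory. It contains no forward or backward error recurrence, no resolvent identity, and no separate a priori bound. The pointwise refinement in Section 5.2 is a by-product and is not needed for the theorem.

## 2 Related Work

**Cut stability of message passing.** The model, the sensitivity formula, and the theorem are due to Anonymous (2026), whose Appendix A.3 is the only earlier proof we know. Levie (2023) proved that forward message passing is Lipschitz in the cut metric. Rauchwerger & Levie (2025) extended this to vector signals and pooled outputs. Yan et al. (2026) study adjoints and parameter gradients on sparse random graphs. Our integration rule is the standard step in cut-norm arguments: change the signal, change the kernel, and test against a bounded function (see also Lovász, 2012). It appears within Lemma 6 of the source paper as well. We prove it below and claim no novelty for it.

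**Induction on operations.** Reasoning about a network through the operations that generate it is an established method. Yang (2020) writes forward and backward propagation in one language of tensor programs. Geerts & Reutter (2022) and Adam-Day et al. (2024) use term languages for GNNs, and the latter explicitly advocate induction on terms in place of induction on layers. Levin et al. (2025) use closure under composition to prove size transferability. Our contribution is to fit the entire sensitivity computation, including the optimized readout, into one class with two closure rules. Appendix B compares the resulting proof with the original.

**Concentration on random graphs.** Our sampling corollary applies concentration only to the deterministic features of the reference model. We take this idea from analyses of forward convergence such as Keriven et al. (2020) and Cordonnier et al. (2023).

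## 3 The Population Model and Its Sensitivity Field

**Instances.** An instance is a tuple $\mathcal Z=(W,x,y,m)$ of measurable functions. It consists of a symmetric kernel $W:[0,1]^2\to[0,1]$, an input $x:[0,1]\to\mathbb R^d$, a target $y:[0,1]\to\mathbb R^c$, and a mask $m:[0,1]\to[0,1]$ of mass $\bar m=\int m$. For a bounded kernel $K$, put

$$(T_Kf)(u)=\int_0^1K(u,v)f(v)\,dv,\qquad \|K\|_{\square,*}=\sup_{\|a\|_\infty,\|b\|_\infty\le1}\left|\iint K(u,v)a(u)b(v)\,du\,dv\right|.$$

In particular, $T_1f=\int f$. The distance between instances is

$$d_{\square,1}(\mathcal Z,\widetilde{\mathcal Z})=\|W-\widetilde W\|_{\square,*}+\|x-\widetilde x\|_1+\|y-\widetilde y\|_1+\|m-\widetilde m\|_1 .$$

For vectors and matrices, $|\cdot|$ is the sum of the absolute values of the entries. Other choices of norm change only constants. Pointwise statements hold almost everywhere.

**Forward pass.** Difference aggregation is the operator

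$$D_Wf=T_Wf-f\,T_W1. \tag{1}$$

With $h^0=x$, the states for $0\le\ell<L$ are

$$z^\ell=B_0h^\ell+B_1D_Wh^\ell+\beta,\qquad h^{\ell+1}=(1-\Delta\tau)h^\ell+\Delta\tau\,\sigma(z^\ell). \tag{2}$$

**Ridge readout.** The matrix $R$ minimizes $\frac1{2\bar m}\int m\|Rh^L-y\|_{\mathbb R^c}^2+\frac\mu2\|R\|_F^2$, where the norms are Euclidean and Frobenius. Multiplying its normal equation by $\bar m$ gives

$$R\,\Gamma=N,\qquad \Gamma=\int m\,\big(h^L(h^L)^\top+\mu I\big),\qquad N=\int m\,y\,(h^L)^\top. \tag{3}$$

**Backward pass and sensitivity.** For $\ell=L-1,\dots,0$, the adjoints are

$$\begin{aligned}
p^L&=\frac m{\bar m}R^\top(Rh^L-y), & q^\ell&=D\sigma(z^\ell)^\top p^{\ell+1},\\
r^\ell&=B_1^\top q^\ell, & p^\ell&=(1-\Delta\tau)p^{\ell+1}+\Delta\tau B_0^\top q^\ell+\Delta\tau D_Wr^\ell .
\end{aligned} \tag{4}$$

The sensitivity field is

$$S_{\mathcal Z}(u,v)=\frac{\Delta\tau}2\sum_{\ell=0}^{L-1}[h^\ell(u)-h^\ell(v)]^\top[r^\ell(u)-r^\ell(v)]. \tag{5}$$

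The source paper identifies $-S_{\mathcal Z}$ with the gradient of the optimized loss with respect to $W$. Its stability theorem concerns the field defined by (5), and our proof does not use the gradient interpretation.

**Standing assumptions.** The depth $L$, the dimensions, and $B_0,B_1,\beta,\Delta\tau,\sigma$ and $\mu>0$ are fixed. Every instance satisfies $\|x\|_\infty,\|y\|_\infty\le M$ and $\bar m\ge m_{\min}>0$. The activation is differentiable, and both $\sigma$ and $D\sigma$ are Lipschitz on bounded sets. Constants depend only on these data. They never depend on the instance, and hence not on the resolution of a step kernel.

These assumptions are weaker than those of the source paper, which takes $\sigma\in C_b^2$ and $0<\Delta\tau\le1$. For example, they admit GELU and softplus.

## 4 Two Rules for Stable Fields

A *field* $f$ assigns to each instance a measurable function on $[0,1]$ or on $[0,1]^2$, with values in a fixed finite-dimensional space. We write $f$ and $\widetilde f$ for its values at $\mathcal Z$ and $\widetilde{\mathcal Z}$. Quantities such as $\bar m$ and $R$ are fields that are constant in $u$.

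Call $f$ **stable** if there is a constant $C_f$ such that, for all instances,

$$\|f\|_\infty\le C_f\qquad\text{and}\qquad\|f-\widetilde f\|_1\le C_f\,d_{\square,1}(\mathcal Z,\widetilde{\mathcal Z}). \tag{6}$$

The inputs $x,y,m$ and all fixed constants are stable. A tuple is stable exactly when its entries are.

**Lemma 1** (Closure rules)**.** *Let $f$ be stable.*

- **(P)** *If $F$ is a fixed map between finite-dimensional spaces that is Lipschitz on bounded sets, then the pointwise image $F(f)$ is stable.*
- **(I)** *If $f$ is a field on $[0,1]$, then the integrals $T_Wf$ and $T_1f$ are stable.*

Appendix A.1 proves each rule with one inequality.

**Why the definition has two parts.** The uniform bound confines $F$ to a ball, and it makes $f$ an admissible test function for the cut norm after scaling. Both operations also preserve uniform boundedness. Each application of a rule therefore supplies the hypothesis needed by the next.

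## 5 Population Stability

### 5.1 Stability of the whole computation

**Theorem 2** (Cut stability; Anonymous, 2026, Theorem 2)**.** *Under the standing assumptions, there is a constant $C$ such that any two instances satisfy*

$$\boxed{\|S_{\mathcal Z}-S_{\widetilde{\mathcal Z}}\|_1\le C\,d_{\square,1}(\mathcal Z,\widetilde{\mathcal Z}).} \tag{7}$$

*The same bound holds in $L^1$ for the forward states $h^\ell,z^\ell$ and the adjoints $p^\ell,q^\ell,r^\ell$, and in matrix norm for the readout $R$.*

Equations (1)–(5) visibly use only operations covered by Lemma 1, except for division by $\bar m$ and inversion of $\Gamma$. Cramer's rule turns the inversion into a scalar division. Both denominators are bounded below, so both divisions fall under (P). Appendix A.2 gives the proof.

### 5.2 The same proof, read pointwise

The computation applies $T_W$ to only $2Ld+1$ scalar fields: the constant $1$ and the coordinates of $h^\ell$ and $r^\ell$ for $0\le\ell<L$. Call this list $\mathcal F$. For two instances, define a function on $[0,1]$ by

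$$e=|x-\widetilde x|+|y-\widetilde y|+|m-\widetilde m|+\sum_{f\in\mathcal F}|T_{W-\widetilde W}\widetilde f|. \tag{8}$$

**Theorem 3** (Pointwise stability)**.** *Under the standing assumptions,*

$$|S_{\mathcal Z}(u,v)-S_{\widetilde{\mathcal Z}}(u,v)|\le C\big(e(u)+e(v)+\|e\|_1\big). \tag{9}$$

*Hence $\|S_{\mathcal Z}-S_{\widetilde{\mathcal Z}}\|_s\le3C\|e\|_s$ for every $1\le s\le\infty$.*

By Cauchy–Schwarz, $\|T_{W-\widetilde W}\widetilde f\|_2\le\|W-\widetilde W\|_2\|\widetilde f\|_\infty$. The case $s=2$ thus shows that $S$ is Lipschitz from $L^2$ to $L^2$ in all four inputs. The source paper needs this estimate for repeated updates and obtains it by a second pass through the computation.

For sampling, let $W_n$ be a step kernel on $n$ equal cells. Let $A_n$ be the symmetric step kernel with the same diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(W_{ij})$ for $i<j$. Give both kernels the same deterministic step signals $x,y,m$.

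**Corollary 4** (Edgewise Bernoulli consistency)**.** *We have $\mathbb E\|S_{A_n}-S_{W_n}\|_2^2\le C/n$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\|S_{A_n}-S_{W_n}\|_\infty\le C\sqrt{\frac{\log(2n/\delta)}n}. \tag{10}$$

The first bound is a variance calculation. It implies the $O(n^{-1/2})$ expected $L^1$ rate in Corollary 3 of the source paper, without estimating the cut norm of a random matrix. The second bound controls edge rankings, which that paper's guarantee does not cover. On the event (10), any two edges whose mean-kernel sensitivities differ by more than twice the bound keep their order. Appendix A.3 proves both results.

## 6 Discussion

Cut stability does not depend on the residual form of the layers or on the relation between the forward and backward passes. It holds for every fixed finite computation built from (P) and (I). Layer-dependent weights, skip connections, and global pooling therefore need no further argument.

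As in the source paper, the constant may grow with depth and parameter size, and as $\mu$ or $m_{\min}$ tends to zero. We do not optimize it. The proof still needs bounded kernels in aligned coordinates. It does not cover ReLU, whose derivative fails the hypothesis of (P).

## A Proofs and Technical Details

### A.1 The two rules

*Proof of Lemma 1.* **(P)** The values of $f$, over all instances, lie in one ball. On that ball $F$ is bounded and has a Lipschitz constant $\Lambda$, so

$$|F(f)-F(\widetilde f)|\le\Lambda\,|f-\widetilde f|. \tag{11}$$

Integrating gives (6) for $F(f)$.

**(I)** Work with one entry of $f$ at a time, and let $(K,\widetilde K)$ be $(W,\widetilde W)$ or $(1,1)$. Since $|K|\le1$, we have $|T_Kf|\le C_f$ and

$$|T_Kf-T_{\widetilde K}\widetilde f|=|T_K(f-\widetilde f)+T_{K-\widetilde K}\widetilde f|\le\|f-\widetilde f\|_1+|T_{K-\widetilde K}\widetilde f|. \tag{12}$$

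With $a=\operatorname{sign}(T_{K-\widetilde K}\widetilde f)$, the integral of the last term is $\iint(K-\widetilde K)(u,v)\,a(u)\widetilde f(v)\,du\,dv$. This is at most $C_f\|K-\widetilde K\|_{\square,*}$ by the definition of the cut norm. Integrating (12) therefore gives the bound $2C_f\,d_{\square,1}(\mathcal Z,\widetilde{\mathcal Z})$. □

### A.2 Proof of cut stability

*Proof of Theorem 2.* By (P), stability is preserved by sums, products, $\sigma$, and $D\sigma$. It is also preserved by division by a stable scalar field that is always at least some fixed $\varepsilon>0$, because $t\mapsto1/\max(t,\varepsilon)$ is Lipschitz. By (I) and (1), it is preserved by $\int$ and $D_W$.

In (3) we have $\Gamma\succeq\mu m_{\min}I$, so Cramer's rule gives

$$R=\frac{N\operatorname{adj}\Gamma}{\det\Gamma},\qquad\det\Gamma\ge(\mu m_{\min})^d,$$

where the adjugate and determinant are polynomials in the entries of $\Gamma$. The only other denominator in (2)–(4) is $\bar m=\int m\ge m_{\min}$. Thus (2)–(4) construct all of $z^\ell,h^\ell,R,p^\ell,q^\ell,r^\ell$ from $x,y,m$ and fixed constants by a fixed finite sequence of the operations just listed. All these fields are stable.

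Regarding $f(u)$ or $f(v)$ as a function of $(u,v)$ changes neither norm in (6). By (5), $S$ is a polynomial in such stable fields, so it is stable too. The second inequality in (6) now gives every assertion of the theorem. For $R$, which is constant in $u$, the $L^1$ norm is the matrix norm. □

### A.3 The pointwise bound and Bernoulli sampling

*Proof of Theorem 3.* We show, in order of construction, that every one-variable field $f$ built in Appendix A.2 satisfies

$$|f-\widetilde f|\le C'_f\,(e+\|e\|_1), \tag{13}$$

with $C'_f$ independent of the instances. This holds for $x,y,m$ and fixed constants. All the fields are already known to be uniformly bounded, so (11) carries (13) through each pointwise operation.

For an integration, use (12). Its first term is at most $2C'_f\|e\|_1$ by (13). Its second term vanishes when $K=1$. When $K=W$, that term is at most $e$, because $T_W$ is applied only to members of $\mathcal F$. This proves (13).

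Applying (11) to the polynomial (5) gives (9). The $L^s$ bound follows from the triangle inequality and $\|e\|_1\le\|e\|_s$. □

*Proof of Corollary 4.* Apply Theorem 3 with $W=A_n$ and $\widetilde W=W_n$. The first three terms of (8) vanish. The $k=2Ld+1$ functions $\widetilde f$ with $f\in\mathcal F$ are deterministic and bounded by a common constant $B$. On the $i$th cell $I_i$,

$$T_{A_n-W_n}\widetilde f=X_{i,f}:=\sum_{j\ne i}(A_{ij}-W_{ij})\int_{I_j}\widetilde f .$$

For fixed $i$ and $f$, the summands are independent and centered, and each lies in an interval of length at most $B/n$. Hence $\mathbb EX_{i,f}^2\le B^2/n$ and $\mathbb E\|e\|_2^2\le k^2B^2/n$. Taking $s=2$ proves the first claim.

Hoeffding's inequality (Hoeffding, 1963) states that a sum $X$ of independent centered variables, lying in intervals of lengths $b_j$, satisfies $\Pr(|X|>t)\le2\exp(-2t^2/\sum_jb_j^2)$. A union bound over the $kn$ pairs $(i,f)$ gives

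$$\Pr(\|e\|_\infty>kt)\le2kn\exp(-2nt^2/B^2).$$

Choose $t=B\sqrt{\log(2kn/\delta)/(2n)}$ and $s=\infty$. Since $k$ is fixed and $\log(2n/\delta)\ge\log2$, this yields (10). □

## B Positioning Relative to the Original Proof

Table 1 lists the steps in Appendix A.3 of the source paper. Each has its own argument there. Here the only inequalities that compare two instances are those in Lemma 1.

Table 1: **Steps of the original proof and what replaces them.** Numbers in the left column refer to the source paper.

| Original step | In this proof |
|---|---|
| Estimate for $D_W$, with integral and degree terms treated separately (Lemma 6) | Scalar inequality (12); the degree is $T_W1$ |
| Uniform bounds from bounded $\sigma$ and $\Delta\tau\le1$ | Part of (6); both hypotheses are dropped |
| Forward error recurrence (Eq. 26) | No separate estimate |
| Perturbation of $m/\bar m$ | No separate estimate |
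| Perturbation of the two covariances | No separate estimate |
| Resolvent identity for the readout (Eq. 27) | Cramer's rule on a single instance |
| Perturbation of the terminal adjoint | No separate estimate |
| Gate perturbation and backward recurrence (Eq. 28) | No separate estimate |
| Expansion of $S_{\mathcal Z}-S_{\widetilde{\mathcal Z}}$ | $S$ is a polynomial in stable fields |

One could instead start from the forward theorems of Levie (2023) and Rauchwerger & Levie (2025). That route would import their layerwise proofs. It would also require bounding the adjoints, encoding the backward pass as a network with Lipschitz updates, and treating the fitted readout and the two-variable product. Lemma 1 covers all of these directly.
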